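# The step size threshold for dual feasibility in centered runs of the primal affine scaling method

Claude

*Autonomous unpublished manuscript*

Saigal showed that the dual sequence of the primal affine scaling method has a feasible cluster point when the step size is at most $2q/(3q-1)$, where $q$ counts the variables that vanish in the limit. In this paper, we ask when *all* its cluster points are feasible. Call a run centered if the normalized products $x_js_j$ of these $q$ variables tend to $1/q$ along some subsequence. For centered runs, we show that the threshold is $2/3+\Theta(q^{-1/4})$. For a step size $2/3+\varepsilon$, with $\varepsilon$ at most a small multiple of $q^{-1/4}$, every cluster point of such a run is dual optimal and within relative distance $O(\sqrt q\,\varepsilon^2)$ of the analytic center of the optimal dual face. For $\varepsilon$ between a large multiple of $q^{-1/4}$ and a small constant, we construct a centered run whose dual sequence clusters both at this center and at an infeasible point. The positive result needs no centering when $\varepsilon$ is at most a small multiple of $q^{-1/3}$. At step size $2/3$, the relative dual error after $k$ steps is at most $(1+o(1))\sqrt q/(72k^2)$, and this is attained when $4$ divides $q$.

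**Keywords:** Linear programming, affine scaling methods, dual estimates, degeneracy.

## 1. Introduction

Our subject is the linear program

$$\begin{aligned}\text{minimize}\quad & c^Tx\\ & Ax=b,\\ & x\ge 0,\end{aligned}\qquad\text{LP}$$

with $n$ variables and $m$ equations, under the following assumptions.

ASSUMPTION 1

Some feasible point is strictly positive.

ASSUMPTION 2

On the feasible region, $c^Tx$ is bounded below and nonconstant.

ASSUMPTION 3

The rows of $A$ are linearly independent.

Tsuchiya and Muramatsu [11] analyzed the long step version of Dikin's method [3] for step sizes $\alpha\le 2/3$. They proved that the primal limit is optimal and that the dual sequence converges to the analytic center of the optimal dual face. For every larger step size, Hall and Vanderbei [4] showed that the dual sequence may fail to converge. Tsuchiya and Monteiro [10] related this to the direction from which the iterates approach their limit, and Castillo and Barnes [1] studied chaotic dual sequences. The primal limit itself can fail to be optimal, as shown by Mascarenhas [6] for $\alpha=0.999$ and by Terlaky and Tsuchiya [8] for $\alpha$ above about $0.91$.

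The closest positive result is theorem 19 of Saigal [7], credited there also to Gonzaga. If $q$ variables vanish in the limit and

$$\alpha\le \frac{2q}{3q-1}=\frac23+\frac{2}{9q-3},$$

then *some* cluster point of the dual sequence is feasible. The proof finds a subsequence along which the iterates are reasonably centered. It gives no information on the other dual estimates, one of which may be in hand when the computation stops.

We determine, up to a constant factor in $\varepsilon=\alpha-2/3$, how far a centered subsequence controls the whole dual sequence. It does so up to $\varepsilon$ of order $q^{-1/4}$ (theorem 6), and no further (theorem 13). The positive part rests on a cancellation at $\alpha=2/3$, which makes a corrected $\ell_4$ norm a Lyapunov function. The example has a single equation. Its iterates leave the central ray, produce an infeasible dual estimate, and return, infinitely often.

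For $\varepsilon$ at most a small multiple of $q^{-1/3}$, the positive result holds from every starting point (theorem 7). For large $q$, this strengthens both the range and the conclusion of Saigal's theorem. We also bound the dual error sharply (theorems 8 and 9).

The exponent $1/4$ is shown to be exact only for centered runs. For arbitrary runs, our results place the threshold for $\varepsilon$ between the orders $q^{-1/3}$ and $q^{-1/4}$. The starting points in theorem 13 are specially chosen, and we do not claim that they have positive measure.

Section 2 recalls the method, and section 3 reduces its tail to a map in $q$ variables. Section 4 constructs the Lyapunov function. Section 5 treats the feasibility of the dual cluster points and section 6 their accuracy. Section 7 gives the example, with one lemma proved in the appendix.

## 2. Primal affine scaling method

We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $\|\cdot\|$ for the Euclidean norm. Products, quotients and powers of vectors are componentwise. Given a feasible $x^0>0$ and $0<\alpha<1$, the method repeats two steps.

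**Step 1.** Dual estimate:
$$y^k=(AX_k^2A^T)^{-1}AX_k^2c,\qquad s^k=c-A^Ty^k.$$

**Step 2.** Primal move:
$$x^{k+1}=x^k-\alpha\,\frac{X_k^2s^k}{\max_j x_j^ks_j^k}.$$

The vector $s^k$ minimizes $\|X_ks\|$ over all $s=c-A^Ty$. The version in [7] terminates if $s^k\le0$ or if $X_ks^k$ has just one nonzero entry. By a *run* we mean an infinite sequence of iterates. We use the following facts, valid for every $\alpha\in(0,1)$.

THEOREM 1 ([7], theorems 9, 10, 11, 13 and lemma 12)

In every run, $x^k$ converges to a point $x^*$. Put

$$N=\{j:x_j^*=0\},\quad B=\{j:x_j^*>0\},\quad q=|N|,\quad g_k=c^T(x^k-x^*),\quad u^k=\frac{X_ks^k}{g_k}.$$

1. The numbers $g_k>0$ tend to zero at least geometrically, and $\|x^k-x^*\|=O(g_k)$.
2. The affine space $\mathcal S=\{s_N: s=c-A^Ty,\ s_B=0\}$ is nonempty.
3. For large $k$, the largest entry of $u^k$ is attained in $N$.

A run is *centered* if $e/q$ is a cluster point of $\{u_N^k\}$. For $\alpha\le2/3$ every run is centered, since $u_N^k\to e/q$ ([7], equation (7)). From now on,

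$$\alpha=2/3+\varepsilon,\qquad \varepsilon\ge0 .$$

## 3. Properties of sequences

Following Tsuchiya [9], we compare the tail of a run with a homogeneous problem. Let

$$L=(\mathcal S-\mathcal S)^\perp,\qquad \mathcal Z=\{z>0: s^Tz=q\text{ for all }s\in\mathcal S\}\subset L .$$

For $z\in\mathcal Z$, let $s(z)$ minimize $\|Zs\|$ over $\mathcal S$, and define

$$w=Zs(z)-e,\quad \phi=\max_jw_j,\quad \psi=-\min_jw_j,\quad \sigma^2=\frac{\|w\|^2}{q},\quad \theta=\frac{\alpha}{1-\alpha+\phi}.$$

Then $e^Tw=0$, so $\phi,\psi\ge0$. Also $1-\theta w_j>1-\alpha$ for each $j$. Whenever $\rho=1-\theta\sigma^2$ is positive, put

$$T(z)=z(e-\theta w)/\rho. \tag{1}$$

The optimality condition for $s(z)$ is $Z^2s(z)\in L$, so $zw\in L$. Since $s(z)^TT(z)=q$, we have $T(z)\in\mathcal Z$.

For a run, let $z^k=qx_N^k/g_k$. As $g_k=s^Tx_N^k$ for all $s\in\mathcal S$, these vectors lie in $\mathcal Z$. They are bounded by theorem 1, and hence so are the vectors $w^k=w(z^k)$.

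LEMMA 2

There is a $\tau\in(0,1)$ such that, with constants depending on the run,

$$qu_N^k=Z_ks_N^k=e+w^k+O(\tau^k),\qquad z^{k+1}=\frac{z^k\,(e-\theta_kw^k+O(\tau^k))}{1-\theta_k\sigma_k^2+O(\tau^k)},$$

where the denominator is positive. If $b=0$ and $B$ is empty, then $s^k=s(z^k)$ and $z^{k+1}=T(z^k)$.

*Proof*

The minimizing property of $s^k$ gives $\|X_ks^k\|\le\|x_N^k\,s(z^k)\|=O(g_k)$. Thus $s_B^k=O(g_k)$, and by linear algebra some $\tilde s\in\mathcal S$ satisfies $\tilde s-s_N^k=O(g_k)$. By Pythagoras' theorem,

$$\|Z_k(\tilde s-s(z^k))\|^2=\|Z_k\tilde s\|^2-\|Z_ks(z^k)\|^2\le\|Z_k\tilde s\|^2-\|Z_ks_N^k\|^2=O(g_k).$$

This proves the first formula. By step 2 and part 3 of theorem 1, $z^{k+1}$ is a positive multiple of $z^k(e-\theta_kw^k+O(\tau^k))$. The equation $s(z^k)^Tz^{k+1}=q$ determines the multiple. In the last case stated, no error terms arise. □

## 4. Preliminary results

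The analytic center $s^*$ of $\mathcal S$ is the maximizer of $\sum_j\log s_j$ over its positive points. We first record a standard proximity estimate.

LEMMA 3

Let $s\in\mathcal S$ be positive, and let $x\in L$ satisfy $\|e-sx\|\le\lambda<1/2$. Then $s^*$ exists and $\|s/s^*-e\|\le\lambda/(1-2\lambda)$.

*Proof*

The vector $x$ is positive and has constant inner product with the points of $\mathcal S$. So the nonnegative part of $\mathcal S$ is compact, $s^*$ exists, and $e/s^*\in L$. Put $t=s^*/s$. From $(s^*-s)^T(x-e/s^*)=0$ we get

$$\frac{\|t-e\|^2}{1+\|t-e\|}\le\sum_j\frac{(t_j-1)^2}{t_j}=(t-e)^T(e-sx)\le\lambda\|t-e\|.$$

Hence $\|t-e\|\le\lambda/(1-\lambda)$, which gives the bound on $e/t-e$. □

Now let

$$\omega=\|w\|_4,\quad M=\|w\|_\infty,\quad \eta=\varepsilon+M,\quad \hat w=w^2-\sigma^2e,\quad v=w+\hat w.$$

A superscript $+$ denotes evaluation at $T(z)$. In the rest of this section, implied constants are absolute, and we assume

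$$\omega\le\omega_0,\qquad \varepsilon\le\omega_0q^{-1/4}, \tag{2}$$

where $\omega_0$ is a sufficiently small absolute constant. We have $\sigma\le q^{-1/4}\omega\le M\le\omega$. Consequently,

$$\eta\omega^2\le2\omega_0^2M,\qquad \|\hat w\|\le\omega^2,\qquad\|\hat w\|_\infty\le M^2,\qquad\|\hat w\|_4\le2M\omega. \tag{3}$$

Moreover,

$$\theta-2=\frac{3\varepsilon-2\phi}{1/3-\varepsilon+\phi}=9\varepsilon-6\phi+O\big((\varepsilon+\phi)^2\big). \tag{4}$$

Lemma 3, applied with $x=z(e-w)$, for which $e-s(z)x=w^2$, gives

$$\|s(z)/s^*-e\|\le2\omega^2. \tag{5}$$

The next lemma contains the cancellation at $\alpha=2/3$.

LEMMA 4

Under (2), there are vectors $f_1,f_2$ of Euclidean norm $O(\eta\omega^2)$ such that

$$w^+=-(\theta-1)w-2\hat w+f_1,\qquad v^+=-(\theta-1)v+f_2 .$$

Also $\omega^+\le2\omega$ and $\|w^++w\|_\infty=O(\omega_0M)$.

*Proof*

Let $\Pi$ be the orthogonal projection onto $(Z^+)^{-1}L$. By the definition of $s(z^+)$,

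$$\rho(e+w^+)=\rho\,\Pi Z^+s(z)=\Pi\big[(e+w)(e-\theta w)\big].$$

Since $z^+$ and $zw$ lie in $L$, the projection fixes $e$ and $w/(e-\theta w)$. Expanding shows that

$$(e+w)(e-\theta w)=e+(1-\theta)\frac{w}{e-\theta w}+r,\qquad r=\frac{\theta w^2\big((\theta-2)e+\theta w\big)}{e-\theta w}.$$

Therefore

$$\rho\,w^+=-(\theta-1)w-\theta\hat w-(I-\Pi)r .$$

By (4), $\|r\|=O(\eta\omega^2)$. Division by $\rho$ changes the right side by a vector of norm $O(\sigma^2\|w\|)=O(M\omega^2)$. This proves the first formula.

By (3), $d=w^++(\theta-1)w$ satisfies $\|d\|=O(\omega^2)$ and $\|d\|_\infty=O(\omega_0M)$. The last two assertions follow. Further,

$$(w^+)^2-w^2=\theta(\theta-2)w^2-2(\theta-1)wd+d^2$$

has norm $O(\eta\omega^2)$. Subtracting the mean of a vector does not increase its norm, so $\|\hat w^+-\hat w\|=O(\eta\omega^2)$. Adding $\hat w^+$ to the first formula gives the second. □

Our Lyapunov function is

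$$\Lambda=\|v\|_4\exp\big(\tfrac32(\psi-\phi)\big).$$

THEOREM 5

Under (2), $\omega/2\le\Lambda\le2\omega$ and

$$\Lambda^+\le\Lambda\exp\big(10\varepsilon-q^{-1/4}\Lambda\big).$$

*Proof*

The first assertion follows from (3). For the second, we may assume $w\ne0$. By lemma 4 and the Cauchy–Schwarz inequality,

$$\|v^+\|_4^4-(\theta-1)^4\|v\|_4^4=O\big(\|v\|_\infty\|v\|_4^2\|f_2\|+\|f_2\|^4\big)=O(\eta^2\omega^4).$$

Thus, by (4), $\log\|v^+\|_4-\log\|v\|_4=9\varepsilon-6\phi+O(\eta^2)$. Lemma 4 also gives $\phi^+=\psi+O(\omega_0M)$ and $\psi^+=\phi+O(\omega_0M)$. Hence

$$\log(\Lambda^+/\Lambda)=9\varepsilon-3(\phi+\psi)+O(\omega_0\eta)\le10\varepsilon-2M .$$

Finally, $2M\ge2q^{-1/4}\omega\ge q^{-1/4}\Lambda$. □

## 5. Feasibility of the dual cluster points

Fix $\omega_0$, and put $\beta_0=\omega_0/12$ and $\beta_1=\omega_0/100$. When $s^*$ exists, we measure the dual error by

$$E_k=\|s_N^k/s^*-e\|.$$

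THEOREM 6

Let $\varepsilon\le\beta_1q^{-1/4}$. Suppose the run is centered or, more generally, that

$$\liminf_{k\to\infty}\|qu_N^k-e\|_4<\beta_0. \tag{6}$$

Then $x^*$ is optimal, and every cluster point of the dual sequence is dual optimal and strictly complementary to $x^*$. The vector $s^*$ is the analytic center of the optimal dual face, and

$$\limsup_{k\to\infty}E_k\le800\sqrt q\,\varepsilon^2 .$$

*Proof*

By lemma 2, $\omega_k<\beta_0$ for infinitely many $k$. By (5) and the formula $z=(e+w)/s(z)$, the set $\mathcal C=\{z\in\mathcal Z:\omega\le\omega_0\}$ is a compact subset of the open orthant. The functions $w$ and $\Lambda$ are locally Lipschitz. Thus, whenever $z^k\in\mathcal C$, lemmas 2 and 4 and theorem 5 give

$$\omega_{k+1}\le2\omega_k+O(\tau^k),\qquad\Lambda_{k+1}\le G(\Lambda_k)+O(\tau^k),$$

where $G(t)=t\exp(10\varepsilon-q^{-1/4}t)$. This function increases on $[0,1]$, and $G(t)<t$ for $t>10q^{1/4}\varepsilon$. In particular, $G(\omega_0/6)<\omega_0/6$.

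Consider the property that $z^k\in\mathcal C$ and $\Lambda_k\le\omega_0/6$. It holds infinitely often, and it implies $\omega_k\le\omega_0/3$. By the two inequalities above, it passes from $k$ to $k+1$ once $k$ is large. So it holds for all large $k$.

It follows that $\ell=\limsup\Lambda_k$ satisfies $\ell\le G(\ell)$, whence

$$\limsup\omega_k\le2\ell\le20q^{1/4}\varepsilon. \tag{7}$$

On $\mathcal C$ we have $s_N^k=s(z^k)+O(\tau^k)$, so (5) gives the bound on $E_k$. This bound is less than one, and $s_B^k\to0$. Every cluster point therefore has $s_N>0$ and $s_B=0$. Complementary slackness gives the remaining assertions. □

In a smaller range of step sizes, condition (6) is automatic. We show this with the local potential function of [9].

THEOREM 7

There is an absolute constant $\beta_2\in(0,\beta_1]$ such that (6), and hence the conclusions of theorem 6, hold in every run with $\varepsilon\le\beta_2q^{-1/3}$.

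*Proof*

We may assume $68\varepsilon\le1$. The numbers $F_k=-\sum_j\log z_j^k$ are bounded below. Put $t_j=\theta_kw_j^k$. Lemma 2, the inequality $\log a\le a-1$ and the equation $\sum_jt_j=0$ give

$$F_{k+1}-F_k\le\sum_jH_j+o(1),$$

where

$$H_j=-\frac{t_j^2}{\theta_k}-t_j-\log(1-t_j)=t_j^2\left(\frac12-\frac1{\theta_k}+\int_0^1\frac{t_ja^2}{1-t_ja}\,da\right).$$

The integral is at most $t_j/(3(1-t_j))$, for either sign of $t_j$. With $\lambda=\theta_k\phi_k=\max_jt_j$,

$$\frac1{\theta_k}=\frac{1-\alpha}{\alpha-\lambda}\ge\frac{1-\alpha}{\alpha(1-\lambda)}\ge\frac12-\frac94\varepsilon+\frac25\cdot\frac{\lambda}{1-\lambda}.$$

Writing $\bar t_j=\min(|t_j|,1)$, we obtain $H_j\le t_j^2(9\varepsilon/4-\bar t_j/15)$. Considering separately $\bar t_j\ge68\varepsilon$ and $\bar t_j<68\varepsilon$, we find

$$H_j\le C\varepsilon^3-\bar t_j^{\,3}/30$$

with an absolute $C$. Since $F_k$ is bounded below, $\liminf_k\sum_j\bar t_j^{\,3}\le30C\beta_2^3$.

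For small $\beta_2$, infinitely many $k$ therefore satisfy $\|\theta_kw^k\|_3\le\beta_0/2$. For these, $\lambda\le1/3$, so $\theta_k\ge1$ and $\omega_k\le\|w^k\|_3\le\beta_0/2$. □

## 6. Accuracy of the dual sequence

At $\alpha=2/3$, the worst case of the dual error has a constant that does not depend on the data.

THEOREM 8

In every run with $\alpha=2/3$, $\ \limsup_{k\to\infty}k^2E_k\le\sqrt q/72$.

*Proof*

Constants here may depend on the run. By theorem 7 and (7), $w^k\to0$. Let

$$R_k=\max_jv_j^k-\min_jv_j^k=\phi_k+\psi_k+O(M_k^2).$$

Lemmas 2 and 4 give $R_{k+1}=(1-6\phi_k)R_k+O(R_k^3+\tau^k)$ and $\phi_{k+1}=\psi_k+O(R_k^2+\tau^k)$. Hence, for some $C$ and all large $k$,

$$R_{k+2}\le R_k-6R_k^2+CR_k^3+k^{-3}.$$

Fix $a>1/3$. Choose $K$ so that $t-6t^2+Ct^3$ increases on $[0,a/K]$ and

$$\frac ai-\frac{6a^2}{i^2}+\frac{Ca^3+1}{i^3}\le\frac a{i+2}\qquad(i\ge K).$$

Take a large $k_0\ge K$ with $R_{k_0},R_{k_0+1}\le a/(K+1)$. By induction, $R_k\le a/(k-k_0+K)$ for $k\ge k_0$. Thus $\limsup kR_k\le1/3$.

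On $[-\psi,\phi]$, the best uniform approximation $b_0+b_1t$ to $t^2$ has error $(\phi+\psi)^2/8$, with $b_0=O(M^2)$ and $b_1=O(M)$. Apply lemma 3 with $x=z\big((1+b_0)e-(1-b_1)w\big)$. Since

$$e-s(z)x=w^2-b_0e-b_1w+O(M^3),$$

we get $E_k\le\sqrt q\,R_k^2/8+O(R_k^3+\tau^k)$, and the theorem follows. □

A symmetric example, in the spirit of [4], shows that both error bounds are sharp.

THEOREM 9

Let $4$ divide $q$. There is a linear program with $q$ variables, all vanishing in the limit of the following runs.

1. For $\alpha=2/3$, some run has $k^2E_k\to\sqrt q/72$.
2. For each $0<\varepsilon<1/3$, some run has $E_k\ge\frac34\sqrt q\,\varepsilon^2$ for all $k$. This run satisfies (6) if $\varepsilon\le\beta_1q^{-1/4}$.

*Proof*

Minimize $e^Tx$ over $x\ge0$, subject to the first $q/2$ variables having the same sum as the others. Here $s^*=e$. Let $z$ take the values $1+\xi$, $1-\xi$, $1$ on blocks of sizes $q/4$, $q/4$, $q/2$, with $r=|\xi|<1$. Direct calculation gives

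$$y=\frac{r^2}{2+r^2},\qquad \|s(z)-e\|=\sqrt q\,y,$$

and the three values of $w$ are $(\pm2\xi-r^2)/(2+r^2)$ and $y$. The vector $T(z)$ has the same form, with

$$\xi^+=-\xi\,\frac{2\alpha-1-r}{1-\alpha+r-\alpha r^2}.$$

For $\alpha=2/3$ and $0<r_0<1/3$, the sequence $r_k$ decreases to zero with $r_{k+1}=r_k-6r_k^2+O(r_k^3)$. So $kr_k\to1/6$, which proves part 1.

For $\varepsilon>0$, the equation $2r-\alpha r^2=3\varepsilon$ has a root in $[3\varepsilon/2,3\varepsilon]$, and at this root $\xi^+=-\xi$. Then $y\ge3\varepsilon^2/4$ and $M\le3r/2\le9\varepsilon/2$, which proves part 2.

In both cases the objective is multiplied at each step by $\rho/(1+\theta)$, which stays bounded away from one. Hence $x^k\to0$. □

## 7. Loss of feasibility for larger step size

Above $2/3$, an oscillation of period two grows around the central ray. If many variables take part, its second order effect displaces the iterates by about $\sqrt q\,\varepsilon^2$ in the scaled norm. We place one nonnegativity constraint in the way of this displacement. Repeating variables to give them weight resembles the use of repeated constraints in [2]. The recurrence argument is that of a snap-back repeller (Marotto [5]).

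### 7.1. THE LINEAR PROGRAM

Let $\kappa\in(0,1]$ be a constant to be chosen. For large $q$, put

$$p=\Big\lfloor\frac{q-1}4\Big\rfloor,\quad p'=q-1-2p,\quad h=(\kappa p)^{-1/4},\quad\gamma=\frac1{2ph^2},\quad\gamma'=\frac{1-h^2}{p'h^2}.$$

Divide the $q$ variables into blocks of sizes $p,p,p',1$, and let $a$ take the values $-\gamma,-\gamma,\gamma',1$ on them. The problem is

$$\text{minimize } e^Tx,\qquad a^Tx=0,\quad x\ge0. \tag{8}$$

Since $a^Te=0$, assumptions 1–3 hold. The only optimal solution is $0$, and $\mathcal S=\{e-ya\}$ has analytic center $e$. Every point of $\mathcal S$ has at least two nonzero entries and positive inner product with $e$, so the method never terminates. The normalized iterates $z=qx/e^Tx$ follow the map $T$ of (1).

The vectors of $\mathcal Z$ that are constant on blocks have the values

$$1+\mu(t-1)+h\zeta,\qquad1+\mu(t-1)-h\zeta,\qquad1-\mu'(t-1),\qquad t,$$

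where

$$\mu=\frac{1-\gamma'}{2p(\gamma+\gamma')},\qquad\mu'=\frac{1+\gamma}{p'(\gamma+\gamma')}.$$

We use $(t,\zeta)$ as coordinates. They range over an open polygon, which for small $h$ contains $\mathcal K=[1/10,2]\times[-1,1]$. The point $z=e$ is $P_0=(1,0)$.

Let $\hat T$ be $T$ followed by the exchange of the first two blocks. It maps the polygon continuously into itself. The exchange commutes with $T$ and does not alter $s(z)$, so $T$ and $\hat T$ produce the same dual sequence. Define

$$Y=\frac{(t-1)^2-\zeta^2}{t^2+\kappa},\qquad W=t(1-Y)-1=\frac{(t-1)(t+\kappa)+t\zeta^2}{t^2+\kappa}.$$

LEMMA 10

Let $h$ be small, $\alpha\le3/4$, and $Q=(t-1)^2+\zeta^2$. On $\mathcal K$, the last entry of $s(z)$ is $1-Y+O(h^2)$, and $\phi=\max(W,0)+O(h)$. The map $\hat T$ is given by

$$t^+=t(1-\theta W)+O(h^2Q),\qquad\zeta^+=\big(\theta-1+O(h^2)\big)\zeta .$$

The implied constants are absolute, and in particular independent of $\kappa$.

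*Proof*

The numbers $\gamma,\gamma',\mu,\mu'$ are $O(h^2)$, and $2p\gamma^2+p'\gamma'^2=\kappa+O(h^2)$. Since $a^Te=a^Tz=0$,

$$y=\frac{\sum_ja_j(z_j-1)^2}{\sum_ja_j^2z_j^2}=\frac{(1+O(h^2))(t-1)^2-\zeta^2}{t^2+\kappa+O(h^2)}=Y+O(h^2Q).$$

So the last entry of $w$ is $W+O(h^2Q)$, and the others are $O(h\sqrt Q)$. As $1/q=O(h^4)$, we get $\sigma^2=O(h^2Q)$. This gives the formulas for $s(z)$, $\phi$ and $t^+$. Subtracting the first two blocks in (1) gives

$$\rho\,\zeta^+=\big[2\theta\big(1+\mu(t-1)\big)(1+\gamma y)-1-\theta\big]\zeta ,$$

which is the last formula. □

### 7.2. LEAVING THE CENTER AND RETURNING

The first lemma says that orbits starting arbitrarily near $P_0$ reach every point of a fixed distant set. It is the only place where $\varepsilon$ must be large compared with $q^{-1/4}$. We defer its proof to the appendix.

LEMMA 11

There are absolute constants $\kappa_0,\delta_0,\lambda_0,\varepsilon_1>0$ with the following property. Let $\kappa\le\kappa_0$ and $h/\lambda_0\le\varepsilon\le\varepsilon_1$, and put

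$$\mathcal E=\{(t,\zeta)\in\mathcal K:0.7\le\zeta\le0.89,\ |W|\le\delta_0\}.$$

Then for every neighborhood $\mathcal B$ of $P_0$ there is an integer $l$ with $\mathcal E\subset\hat T^{\,l}(\mathcal B)$.

The return takes a bounded number of steps, so it can be studied in a limit. As $h,\varepsilon\to0$, lemma 10 shows that $\hat T$ converges uniformly on $\mathcal K$ to

$$T_\kappa(t,\zeta)=\big(t(1-\theta W),\,(\theta-1)\zeta\big),\qquad\theta=\frac2{1+3\max(W,0)}.$$

This map is also defined for $\kappa=0$, and it is smooth in $(t,\zeta,\kappa)$ where $W\ne0$.

LEMMA 12

There are a $\kappa\in(0,\kappa_0]$, an integer $J\ge4$, and points $P_1,\dots,P_J$ in the interior of $\mathcal K$ such that

1. $T_\kappa(P_i)=P_{i-1}$, and $T_\kappa$ is a local diffeomorphism at $P_i$, for $1\le i\le J$;
2. $P_J$ lies in the interior of $\mathcal E$;
3. $Y(P_2)>1$.

*Proof*

First let $\kappa=0$, and put $r=t-1+\zeta^2$, so that $W=r/t$. If $r<0$, then $T_0(t,\zeta)=(t-2r,\zeta)$. This is a local diffeomorphism and reverses the sign of $r$. If $r>0$, then

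$$T_0(t,\zeta)=\Big(t\,\frac{1+W}{1+3W},\ \zeta\,\frac{1-3W}{1+3W}\Big). \tag{9}$$

Thus $T_0$ has the orbit

$$P_4=\big(\tfrac14,\tfrac1{\sqrt2}\big)\to P_3=\big(\tfrac34,\tfrac1{\sqrt2}\big)\to P_2=\big(\tfrac12,0\big)\to P_1=\big(\tfrac32,0\big)\to P_0 .$$

Near $P_3$ we may use $(t,W)$ as coordinates. There $W=1/3$, and the Jacobian of (9) is triangular and nonsingular.

We extend this orbit backwards. Let $(t',\zeta')$ satisfy $t'>0$, $\zeta'\ge1/\sqrt2$ and $-1/4\le r'<0$, as $P_4$ does. By (9) and the identity $t(1-W)+\zeta^2=1$, a preimage is obtained from any root $W\in(0,1/3)$ of

$$t'\,\frac{(1+3W)(1-W)}{1+W}+\zeta'^2\Big(\frac{1+3W}{1-3W}\Big)^2=1 .$$

At $W=0$ the left side is $1+r'$. On $[0,1/7]$ its first term increases, and its second has derivative at least $12\zeta'^2\ge6$. So there is a simple root with $0<W\le|r'|/6$. The preimage $(t,\zeta)$ depends smoothly on $(t',\zeta')$, so $T_0$ is nonsingular there. Since $t'<1/2$, we have $t<0.54$, and

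$$0<r<|r'|/10,\qquad\zeta'^2<\zeta^2<1-t'=\zeta'^2+|r'|.$$

This point in turn has the preimage $(t-2r,\zeta)$, to which the construction applies again. Along the resulting backward orbit, $W\to0$ and

$$\tfrac12\le\zeta^2\le\tfrac12+\tfrac14\cdot\tfrac{10}9=\tfrac79 .$$

All its points are interior to $\mathcal K$, and some $P_J$ has $0.7<\zeta<0.89$ and $|W|<\delta_0$. Fix this $J$.

Now let $\kappa>0$ be small. For $t$ near $3/2$, the equation $T_\kappa(t,0)=P_0$ reduces to $(3-t)(t+\kappa)=t^2+\kappa$. Its root

$$t_1=\tfrac32+\tfrac16\kappa+O(\kappa^2)$$

defines $P_1$. The implicit function theorem then continues $P_2,\dots,P_J$, preserving nonsingularity at these points and part 2.

On the line $\zeta=0$ we have $tW=t-1+\kappa Y$. The Jacobian at $P_1$ is diagonal. Its first entry is $1/3+O(\kappa)$. Its second is $\theta-1$, which is nonzero because

$$\theta=\frac{t_1-1}{t_1-1+\kappa Y(P_1)}<1 .$$

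This proves part 1.

Finally, $P_2=(t_2,0)$ satisfies $t_1=2-t_2-2\kappa Y(P_2)$, with $Y(P_2)=1+O(\kappa)$. Hence $t_2=\frac12-\frac{13}6\kappa+O(\kappa^2)$, and

$$1-Y(P_2)=\frac{2t_2-1+\kappa}{t_2^2+\kappa}=-\frac{40}3\kappa+O(\kappa^2)<0 .\qquad\square$$

We fix this $\kappa$ in (8), and come to the main result.

THEOREM 13

There are absolute constants $C_1,\varepsilon_0,\beta_3>0$ such that the following holds whenever $C_1q^{-1/4}\le\varepsilon\le\varepsilon_0$. Every neighborhood of $e$ contains a starting point for (8) whose run has these properties:

1. $x^k\to0$, and the run is centered;
2. the analytic center $e$ is a cluster point of $\{s^k\}$;
3. another cluster point of $\{s^k\}$ has an entry at most $-\beta_3$.

*Proof*

By lemma 12, we can choose $\beta_3>0$ and a closed disc $\mathcal U\subset\mathcal E$ about $P_J$ with three properties. Its first $J$ images under $T_\kappa$ are interior to $\mathcal K$, the map $T_\kappa^J$ is a diffeomorphism on it, and $1-Y\le-2\beta_3$ on $T_\kappa^{J-2}(\mathcal U)$.

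The degree of $T_\kappa^J$ on $\mathcal U$ at $P_0$ is $\pm1$, and degree is stable under uniformly small perturbations. So there is a neighborhood $\mathcal V$ of $P_0$ such that, for all sufficiently small $h$ and $\varepsilon$,

$$\hat T^J(\mathcal U)\supset\mathcal V,\qquad\text{and the last entry of }s(z)\text{ is at most }-\beta_3\text{ on }\hat T^{J-2}(\mathcal U).$$

Since $\kappa$ is fixed, $h=O(q^{-1/4})$. We can therefore choose $C_1$ and $\varepsilon_0$ so that both this statement and lemma 11 apply.

Take closed discs $\mathcal B_1\supset\mathcal B_2\supset\cdots$ in $\mathcal V$, centered at $P_0$ and shrinking to it, with $\mathcal B_1$ as small as we please. There are integers $l_i$ with

$$\hat T^{\,l_i}(\mathcal B_i)\supset\mathcal U,\qquad\hat T^J(\mathcal U)\supset\mathcal B_{i+1}.$$

Consider the itinerary $\mathcal B_1,\mathcal U,\mathcal B_2,\mathcal U,\dots$, with transition times $l_1,J,l_2,J,\dots$. The points of $\mathcal B_1$ that follow its first $i$ transitions form a compact set. This set is nonempty, as one sees by taking preimages successively. The sets are nested, so some point follows the whole itinerary.

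On its visits to the discs $\mathcal B_i$, we have $z^k\to e$ and $s^k\to e$. At these steps the ratio of successive objective values tends to $1-\alpha$. As the objective always decreases, $x^k\to0$. This proves parts 1 and 2. The visits to the compact set $\hat T^{J-2}(\mathcal U)$ give part 3. □

COROLLARY 14

Let $\alpha_q$ be the supremum of those $\bar\alpha\in[2/3,1)$ for which every centered run with $|N|=q$ and $2/3\le\alpha\le\bar\alpha$ has only feasible dual cluster points. Then

$$\alpha_q=\frac23+\Theta(q^{-1/4}).$$

*Proof*

Theorem 6 gives the lower bound. Theorem 13 gives the upper bound once $C_1q^{-1/4}\le\varepsilon_0$, and $\alpha_q\le1$ covers the finitely many other $q$. □

## Appendix

Here we prove lemma 11, by constructing backward orbits from $\mathcal E$ that converge uniformly to $P_0$. All constants are absolute, a superscript $+$ refers to $\hat T$, and we assume $h\le\varepsilon$.

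*Proof*

**Coordinates.** For $\kappa=0$ we have $t=(1-\zeta^2)/(1-W)$. Hence, for small $\kappa_0$, the pair $(\zeta,W)$ gives coordinates on the strip $0\le\zeta\le0.93$, $|W|\le1/10$ of $\mathcal K$. There $t$ is a smooth function of $(\zeta^2,W)$, uniformly in $\kappa$, and $Q=O(W^2+\zeta^2)$. Let $t_*(\zeta)$ be its value at $W=0$, and put

$$\Gamma=\frac{2\zeta^2t_*}{t_*^2+\kappa},\qquad\Delta=\theta-2,\qquad V=W+W^2,\qquad\eta=\varepsilon+|W| .$$

The function $\Gamma$ is Lipschitz in $\zeta^2$ and lies between two positive multiples of $\zeta^2$. We work where $\zeta\le0.92$ and $\eta$ is small. By (4) and lemma 10,

$$\Delta=9\varepsilon-6\max(V,0)+O(h+\eta^2). \tag{10}$$

**One step.** Let $\tilde t=t(1-\theta W)$, and let $\tilde Y,\tilde W$ be the values of $Y,W$ at $(\tilde t,(\theta-1)\zeta)$. The definitions give the exact identities

$$(\tilde t^2+\kappa)(\tilde Y-Y)=\theta\big[tW^2(\Delta+\theta W)-\Delta\zeta^2\big],$$

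$$1+\tilde W=(1+W)(1-\theta W)-\tilde t\,(\tilde Y-Y).$$

By lemma 10, $W^+=\tilde W+O(h^2Q)$. Therefore

$$W^+=-(1+\Delta)W-2W^2+\Gamma\Delta+O(\eta W^2+\zeta^2\eta^2).$$

Up to an error of the same order, $(W^+)^2=W^2$. Thus

$$V^+=-(1+\Delta)V+\Gamma\Delta+O(\eta W^2+\zeta^2\eta^2). \tag{11}$$

Let $V_*=9\varepsilon\Gamma/(2+6\Gamma)$, which solves $2V_*=\Gamma(9\varepsilon-6V_*)$, and put $d=V-V_*$. Write $\max(V,0)-V_*=\chi d$, where $0\le\chi\le1$, and $\chi=1$ if $d\ge0$. Both $V_*^+-V_*$ and the product $\Delta\cdot V_*$ are $O(\zeta^2\eta^2)$. With $\iota=h+\varepsilon^2$, equations (10) and (11) become

$$\Delta=\frac{9\varepsilon}{1+3\Gamma}+O(|d|+\iota),\qquad d^+=-(1+\Delta+6\Gamma\chi)\,d+O(d^2+\zeta^2\iota). \tag{12}$$

We measure $d$ by $D=\max\{(1+3\Gamma)d,\,-d\}$, so that $|d|\le D=O(|d|)$. Apart from the error term in (12), one step multiplies $D$ by at least

$$\frac{1+\Delta+6\Gamma}{1+3\Gamma}\quad\text{if }d\ge0,\qquad(1+\Delta)(1+3\Gamma^+)\quad\text{if }d<0.$$

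Each factor exceeds $1+\Delta$ by at least a positive multiple of $\zeta^2$. Also, $\iota\le(\lambda_0+\varepsilon_1)\varepsilon$. Hence there are constants $0<\beta\le1\le C$ such that, for small $|d|$, $\lambda_0$ and $\varepsilon_1$,

$$D^+\ge(1+\beta\varepsilon+\beta\zeta^2-CD)\,D-C\zeta^2\iota, \tag{13}$$

$$(1+\beta\varepsilon-CD)\,\zeta\le\zeta^+\le(1+C\varepsilon+CD)\,\zeta. \tag{14}$$

**Preimages.** In the coordinates $(\zeta,d)$, let

$$\mathcal R=[0,0.92]\times[-\delta,\delta],\qquad\mathcal R'=[0,0.9]\times[-\delta/2,\delta/2].$$

Take $\delta$ so small that $CD\le\beta/100$ on $\mathcal R$. Put $\nu=\beta/(8C)$, and take $\lambda_0,\varepsilon_1$ so small that $C\iota\le\beta\nu\varepsilon/16$ and $\nu\varepsilon\le\delta/2$.

By (14), $\zeta^+=0$ on the side $\zeta=0$, and $\zeta^+\ge0.9$ on the side $\zeta=0.92$. By (12), for small $\delta$ and then small $\varepsilon_1$, we have $d^+\le-\delta/2$ on the side $d=\delta$, and $d^+\ge\delta/2$ on the side $d=-\delta$. The Poincaré–Miranda theorem shows that every point of $\mathcal R'$ has a preimage in $\mathcal R$.

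**First phase.** Suppose a point of $\mathcal R'$ has $\zeta^+\ge0.6$ and $D^+>\nu\varepsilon$. Its preimage has $\zeta\ge1/2$, so (13) gives

$$D\le\frac{1+\beta/16}{1+\beta/8}\,D^+ .$$

By (14), $|\zeta-\zeta^+|=O(\varepsilon+D)=O(D^+)$.

A point of $\mathcal E$ has $D=O(\delta_0+\varepsilon_1)$. Choose $\delta_0$ and $\varepsilon_1$ so small that this is at most $\delta/2$ and that the geometric sum of the changes in $\zeta$ is at most $0.01$. The backward orbit then stays in $\mathcal R'$, with $\zeta\ge0.6$, until $D\le\nu\varepsilon$. The number of steps needed is bounded uniformly over $\mathcal E$.

**Second phase.** Suppose a point of $\mathcal R'$ has $D^+\le\nu\varepsilon$. By (13), its preimage has $D\le2\nu\varepsilon$, so $CD\le\beta\varepsilon/2$. Then (13) and (14) give

$$D^+\ge(1+\beta\varepsilon/2)D+\zeta^2(\beta D-C\iota),\qquad\zeta^+\ge(1+\beta\varepsilon/2)\zeta .$$

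If $D>\nu\varepsilon$, the first inequality would give $D^+>\nu\varepsilon$. Hence $D\le\nu\varepsilon$, the preimage lies in $\mathcal R'$, and this phase continues indefinitely.

Along it, $\zeta$ tends to zero geometrically, and $D\le(D^++C\iota\zeta^2)/(1+\beta\varepsilon/2)$. So $D$ also tends to zero, uniformly over the initial points in $\mathcal E$. Since $\zeta=D=0$ is the point $P_0$, the lemma follows. □
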